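# Learning Service Slowdown under an Unknown Dispatcher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queue-length snapshots are needed to find a slow server when the routing policy is unknown. The system has Poisson arrivals and $K\ge3$ exponential servers of nominal rate one, and is observed in steady state every $L$ time units. At most one server has lost a known fraction $\delta\le1/2$ of its speed, which leaves total spare capacity $\varepsilon>0$. The policy may use the entire history and the sampling clock.

For $\varepsilon\le1/50$, the minimax number of snapshots, optimized over $L$, is of order $K\log K/\delta^{5/2}$. This order is attained at $L$ of order $\sqrt\delta/K$, which is a threshold. Once $m=KL/\sqrt\delta$ exceeds an absolute constant, every procedure needs $\exp(\Omega(m\log(1/\delta)))$ snapshots for every $\varepsilon<1$, while $\exp(O(m\log(K/\delta)))$ suffice in heavy traffic. For $K\ge4$ and $\varepsilon<1$, the requirement is exponential in $(1-\delta)KL$ even if the unknown policy is memoryless.

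*Keywords: adaptive information erasure, load balancing, minimax testing, sampling interval, slowdown detection.*

## 1. Introduction

The operator of a service system seldom sees individual service times. What is usually on record is a sequence of snapshots of the queue lengths. Between two snapshots, a dispatcher has been steering work toward the servers that keep up, so the record reflects both the health of the servers and the reaction to it.

Kuang and Mendelson (2024) observed that this reaction can remove the trace of a slow server, and named the effect *adaptive information erasure*. They proved that, under join-the-shortest-queue (JSQ) in heavy traffic, relative threshold rules fail when applied to continuous, scale-invariant marginal statistics. Their remedy is the *potential action*, the vector of routing probabilities at the observed state. Given independent stationary samples and a known symmetric, maximally stable policy, it finds a slowdown of size $\delta$ among $K$ servers from $O(K^2\log K/\delta^2)$ samples in heavy traffic.

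Two questions remain. First, can the information really be erased, or is it only missed by one family of statistics? Second, what can be done when the potential action cannot be computed? Computing it requires the routing map and all of its inputs. In a hospital network no one may know that map, and a software dispatcher may have internal state that the snapshots omit.

We address both questions through the minimax sample complexity over all routing policies and all statistics.

### 1.1. Preview of Main Results

Let $L$ be the sampling interval and $\varepsilon>0$ the spare capacity after the slowdown, measured in units of one healthy server. The answer is governed by

$$m=\frac{KL}{\sqrt\delta}.$$

For $K\ge3$ and $\delta\le1/2$ we prove the following, with absolute constants.

| Sampling interval | Snapshots required | Spare capacity |
|---|---|---|
| $m\le1/4$ | $\Theta\big(\log K/(\delta^2L)\big)$ | $\varepsilon\le1/50$ |
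| best choice of $L$ | $\Theta\big(K\log K/\delta^{5/2}\big)$ | $\varepsilon\le1/50$ |
| $m\ge160$ | at least $cK\log K\cdot\delta^{-cm}$ | $\varepsilon<1$ |
| $m\ge1/4$ | at most $(K/\delta)^{Cm}$ | $\varepsilon$ sufficiently small |

The threshold has a simple source. An interval in which the only change is one departure is evidence about who is fast. A dispatcher can forge such an interval by waiting for two departures and replacing whichever one it prefers. Forgeries can make up a fraction of order $(KL)^2$ of the apparent single departures, so they can offset a slowdown when $(KL)^2\gtrsim\delta$.

The main technical task is to offset the slowdown in nearly all outcomes at once. We do this with a token rule whose law can be compared exactly with a law that is the same whichever server is slow.

The token rule uses the sampling clock, but the exponential barrier does not depend on this. For $K\ge4$ and $\varepsilon<1$, weighted routing with queue caps, a memoryless policy, already forces $\exp(\Omega((1-\delta)KL))$ snapshots when its parameters are unknown.

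**Potential Applications.** An auditor who wants a guarantee under every dispatcher, at moderate cost, must take snapshots faster than jobs arrive to the *whole system*. Compensating for a long interval by collecting more data is exponentially expensive. This gives a quantitative reason to record routing information, as Kuang and Mendelson recommend.

### 1.2. Literature Review

**Estimation and Learning in Queueing Systems.** The closest work is Kuang and Mendelson (2024), from which we take the model and the reliability criterion. Asanjarani et al. (2021) survey inference for queues. Estimation from sampled states is studied by Bladt and Sørensen (2005) and Ross et al. (2007), and for the supermarket model by Lambadaris et al. (2024). Gupta et al. (2025) and Glynn and Mandjes (2027) recover an unknown routing matrix together with service parameters. In these works the dynamics belong to a parametric family. Here routing is an arbitrary feedback law.

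**Identification under Feedback.** It is classical that feedback can destroy identifiability (Gustavsson et al., 1977). Inputs that are invisible at sampling instants are studied for linear systems by Naghnaeian et al. (2015) and Kim et al. (2018). Our dispatcher can act only when a job arrives. It is this limited authority that produces the threshold.

**Probabilistic Tools.** Tokens and two-choice sampling are familiar in load balancing (Lu et al., 2011; Mitzenmacher, 2001). Formula (1) below is the classical reflection formula behind Pitman's (1975) theorem. Propagating a conditional law through a Markov evolution follows Rogers and Pitman (1981). The path switching in Theorem 2 is that of Karlin and McGregor (1959), and its conclusion resembles Weber's (1979) interchangeability of queues in series.

## 2. The System Model

**System Primitives.** Jobs arrive as a Poisson process of rate $\lambda$, and each is sent at once to one of $K$ parallel queues. Server $j$ has an independent Poisson clock of rate $\mu_j$. A ring completes a job if the queue length $Q_j$ is positive, and is *wasted* otherwise.

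Fix $\delta\in(0,1)$ and put $\alpha=1-\delta$. Under hypothesis $H_0$ all rates equal 1. Under $H_i$, $1\le i\le K$, server $i$ has rate $\alpha$ and the others have rate 1. We assume that

$$\varepsilon:=K-\delta-\lambda>0.$$

**Adaptive Congestion Control Policy.** A policy may use the past, the time, the service rates and private randomization. It is *memoryless* if each destination is a fixed function of the current queue lengths and a fresh random seed. This is the form considered by Kuang and Mendelson.

**Data Collection.** The decision maker knows $K,\delta,\lambda,L$ and observes $Q(0),Q(L),\dots,Q(NL)$. A decision rule maps these data, possibly with randomization, to $\{0,1,\dots,K\}$. It *succeeds* under $H_i$ if it outputs $i$.

**Definition 1 (Admissible System).** An admissible system consists of a hypothesis, a policy and an initial condition for which $(Q(nL))_{n\ge0}$ is stationary. The Poisson processes after time 0 are independent of the initial condition, which includes the dispatcher's memory.

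**Definition 2 (Reliability and Sample Complexity).** The reliability of a rule is the infimum of its success probability over admissible systems. We write $N^*$ for the least $N$ at which some rule has reliability at least $3/4$. We write $N^*_{\rm ml}\le N^*$ for the same quantity when only memoryless policies are allowed.

Some assumption of heavy load is necessary. If $\varepsilon>1+\alpha$, the dispatcher can leave servers 1 and 2 unused, and $N^*=\infty$.

Throughout, $m=KL/\sqrt\delta$, and $c,C$ are positive absolute constants. We write KL for relative entropy and TV for total variation distance.

## 3. Failures of All Congestion Statistics

Our first result shows that erasure is a limitation of the data, whatever statistic is used.

**Theorem 1.** *Let $K\ge3$, $\delta\le1/2$ and $0<\varepsilon<1$.*

*(a) For every $L$, $\;N^*\ge c\log K/(\delta^2L)$.*

*(b) If $m\ge160$, then $N^*\ge cK\log K\cdot\delta^{-cm}$.*

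*For each $N$ below the stated bound, a single policy that is not told which server is slow keeps the reliability below $3/4$. This holds even if the decision maker knows the policy, provided its internal state is unobserved.*

The proof is given in Appendix A.3. It rests on the two lemmas below.

### 3.1. Erasure by Tokens

A *saturated group* consists of $k\ge2$ servers that never idle, one of which, $i$, is slow. It receives Poisson arrivals at its total service rate $M=k-\delta$. A *block rule* routes these arrivals during one interval of length $L$, using $i$ and the history of that interval. Its *law* is the law of the resulting change in the $k$ queue lengths. It is *balanced* if this change has mean zero.

**Definition 3 (Token Rule).** The interval starts with no tokens. Each departure creates a token labeled with its server.

1. An arrival that finds no token is *free*. It goes to server $i$ with probability $\bar q$, and otherwise to a uniformly chosen healthy server.
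2. Any other arrival spends one token and goes to the server named on it.
3. If there are at least two tokens, an ordered pair of distinct tokens is drawn uniformly. With probability $1-\sigma$ the first is spent. With probability $\sigma$ the first healthy token of the pair is spent, or the first token if both are slow.

Here $\sigma$ may depend on the elapsed time, the number of free arrivals so far and the number of tokens.

The next snapshot shows only free arrivals and unspent tokens. Spending healthy tokens first raises the slow server's share of the unspent ones. We tune $\sigma$ so that their labels end up almost exactly independent and uniform.

**Lemma 1.** *Let $k\ge2$, $\delta\le1/2$ and $u:=ML/(20\sqrt\delta)\ge4$. There are balanced token rules with laws $\nu_1,\dots,\nu_k$, and a law $\nu_*$, such that*

$$\mathrm{KL}(\nu_i\|\nu_*)\le \frac Ck\,\delta^{cu},\qquad i=1,\dots,k.$$

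The next lemma transfers such a bound to the stable system, where servers can idle and the first snapshot may itself be informative.

**Lemma 2.** *Let $K\ge3$, $0<\varepsilon<1$ and $k=K-1$. Suppose that balanced block rules have laws $\nu_1,\dots,\nu_k$ with $\mathrm{KL}(\nu_i\|\nu_*)\le I$ for some $\nu_*$. If $NI<(\log k)/6$, there is one policy, admitting a steady state under each of $H_1,\dots,H_k$, under which no rule has success probability at least $3/4$ for all these hypotheses.*

The proofs are given in Appendices A.1 and A.2.

### 3.2. Erasure without Memory or a Clock

**Theorem 2.** *Let $K\ge4$, $\alpha\in(0,1)$, $0<\varepsilon<1$ and $L>0$. Then*

$$N^*_{\rm ml}\ge\frac K{64}\exp\Big(\frac{\alpha KL}{120}\Big).$$

The policies behind this bound offer jobs to two servers with weights proportional to their true rates. They cap these two queues and send the overflow elsewhere. The two queues are then copies of one process run at different speeds. Once their paths have met, the snapshots cannot tell which copy ran faster. The proof is given in Appendix A.4.

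## 4. Drawdown Statistics: Detection under Every Policy

A dispatcher cannot act without arrivals. We therefore count changes in the queue lengths that are hard to produce in an interval with many arrivals. Let $X$ be the change in $Q$ over one interval, and let $e_j$ be the $j$th unit vector.

**Definition 4 (Drawdown Statistics).** The *single drawdown* of server $j$ is

$$Z_j=\omega_j\mathbf 1\{X=-e_j\},$$

where $\omega_j=L/(e^L-1)$ if queue $j$ starts the interval with exactly one job, and $\omega_j=1$ otherwise. The *drawdown of depth $\ell$* is

$$Z_j^{\ell}=\mathbf 1\Big\{X_j=-2\ell,\ \sum_{l\ne j}X_l=-\ell\Big\}.$$

Our rules average one of these statistics over intervals. They name server $j$ if it alone falls below a threshold, and output 0 otherwise.

**Theorem 3.** *Let $K\ge3$.*

*(a) If $\delta\le1/2$, $m\le1/4$ and $0<\varepsilon\le1/50$, then single drawdowns give $N^*\le C\log K/(\delta^2L)$.*

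*(b) If $\delta\in(0,1)$ and $m\ge1/4$, there is $\varepsilon_0(K,\delta,L)>0$ such that, for $0<\varepsilon<\varepsilon_0$, drawdowns of depth $\lceil2m\rceil$ give $N^*\le(K/\delta)^{Cm}$.*

The thresholds are specified in the proof, in Appendix A.5. No independence or mixing of the snapshots is assumed.

## 5. The Optimal Sampling Interval

The two sides combine into our main result.

**Theorem 4.** *Let $K\ge3$ and $\delta\le1/2$.*

*(a) For every $0<\varepsilon\le1/50$,*

$$c\,\frac{K\log K}{\delta^{5/2}}\ \le\ \inf_{L>0}N^*\ \le\ C\,\frac{K\log K}{\delta^{5/2}},$$

*and $L=\sqrt\delta/(4K)$ achieves the upper bound.*

*(b) If $m$ exceeds an absolute constant and $\varepsilon$ is sufficiently small given $K,\delta,L$, then*

$$c\,m\log(1/\delta)\ \le\ \log N^*\ \le\ C\,m\log(K/\delta).$$

The proof is given in Appendix A.6.

For fixed $K$, the potential action test with a known policy and independent samples uses order $\delta^{-2}$ snapshots. Without the policy, the best sampling interval gives $\delta^{-5/2}$. At a fixed interval, in heavy traffic, the requirement is $\exp(\Theta(\delta^{-1/2}\log(1/\delta)))$ as $\delta\to0$.

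## 6. Concluding Remarks

In heavy traffic, no dispatcher can hide a slow server indefinitely. It can, however, make the search exponentially long unless snapshots are taken within time of order $\sqrt\delta/K$ of each other.

Three matters are left open. The exponents in Theorem 4(b) agree up to constants when $K$ is bounded by a fixed power of $1/\delta$, and otherwise differ by a logarithmic factor. Our least favorable policies keep long queues, so a bound on delay might make detection easier. Finally, for fixed $\varepsilon<1$ and very large $L$, we do not know whether $N^*$ is finite.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

*Proof outline.* We compare the token rule with a reference process that may also relabel tokens. The reference process erases the slowdown exactly, and it relabels very rarely.

Measure time in units of $1/M$. Arrivals and departures then both have rate 1, and the interval is $[0,\tau]$ with $\tau=ML$. A new token is slow with probability $q_0=\alpha/M$. Let $F(s)$, $D(s)$ and $J(s)$ count the free arrivals so far, the tokens held and the slow tokens held.

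**Step 1: the counts.** The chain $(F,D)$ does not depend on $i$, $\sigma$ or $\bar q$. Let $v_s$ be the mass function of the difference of two independent Poisson$(s)$ variables. It is symmetric and nonincreasing on $n\ge0$, and it satisfies the Bessel identities

$$\partial_sv_s(n)=v_s(n-1)+v_s(n+1)-2v_s(n),$$

$$s\,[v_s(n)-v_s(n+2)]=(n+1)v_s(n+1).$$

Put $p_s(n)=v_s(n)-v_s(n+2)$. Then

$$\mathbb P(F(s)=f,\ D(s)=d)=p_s(f+d).\tag{1}$$

Indeed, state $(f,d)$ is left at rate 2. It is entered at rate 1 from $(f,d+1)$, and at rate 1 from $(f,d-1)$ if $d\ge1$, or from $(f-1,0)$ if $d=0$. Since $p_s(-1)=0$, formula (1) solves the forward equations with the correct initial value.

The second identity gives

$$\frac{p_s(n)}{p_s(n+1)}=\frac{n+1}{n+2}\Big(\frac{n+2}s+\frac{v_s(n+3)}{v_s(n+2)}\Big)\le\frac{s+n+1}s.\tag{2}$$

**Step 2: the choice of $\sigma$.** Set

$$q_*=\frac1k,\qquad \Delta=q_*-q_0=\frac{\delta(k-1)}{k(k-\delta)}\le\frac\delta k,\qquad q(s)=q_0+\Delta\frac{s^2}{\tau^2}.$$

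For $d\ge1$ and $n=f+d$, define

$$h_s(f,d)=d\,q'(s)\,p_s(n)+(q(s)-q_0)\,p_s(n-1).$$

In state $(f,d+1)$, use

$$\sigma_s(f,d+1)=\frac{h_s(f,d)}{q(1-q)\,p_s(n+1)}\,\mathbf 1\{n+1\le u\}.$$

We check that this is a probability. Put $t=s/\tau$ and $x=(n+1)/\tau$. By (2),

$$\frac{h_s(f,d)}{p_s(n+1)}\le\Delta\,[\,2x(t+x)+(t+x)^2\,]\le\Delta(t+2x)^2.$$

Since $q_0\ge q_*/2$, we have $q(1-q)\ge q_*(1-q_*)(1+t^2)/2$. Also $\Delta/[q_*(1-q_*)]=\delta k/(k-\delta)\le4\delta/3$. If $n+1\le u$, then $x\le1/(20\sqrt\delta)$, and so

$$\sqrt\sigma\le\sqrt{4\delta/3}\,(1+3x)\le\sqrt{4/3}\,\big(\sqrt{1/2}+3/20\big)<1.$$

**Step 3: the reference process.** The reference process follows the same rule, except that in state $(f,d)$ each healthy token is relabeled as slow at rate

$$\kappa_s(f,d)=\frac{h_s(f,d)}{d(1-q)\,p_s(n)}\,\mathbf 1\{n+1>u\}.$$

By (2), these rates are bounded on finite sets of states. Each token is relabeled at most once, so the process does not explode. Write $J^*$ for its number of slow tokens. We claim that

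$$\mathbb E\big[z^{J^*(s)};F(s)=f,D(s)=d\big]=p_s(n)\,g^d,\qquad g=1+q(s)(z-1).\tag{3}$$

If two tokens are independently slow with probability $q$, the one that survives the selection is slow with probability $q+\sigma q(1-q)$. Substituting (3) into the forward equation at $d\ge1$ therefore gives the right-hand side

$$\begin{aligned}
&-2p_s(n)g^d+p_s(n-1)g^{d-1}\big[g-(q-q_0)(z-1)\big]\\
&\quad+p_s(n+1)g^{d-1}\big[g+\sigma_s(f,d+1)\,q(1-q)(z-1)\big]\\
&\quad+p_s(n)\,d\,\kappa_s(f,d)(1-q)(z-1)g^{d-1}.
\end{aligned}$$

The terms containing $\sigma$ and $\kappa$ add up to $h_s(f,d)(z-1)g^{d-1}$. The whole expression is thus

$$\partial_sp_s(n)\,g^d+d\,q'p_s(n)(z-1)g^{d-1},$$

which is the derivative of the right side of (3). At $d=0$ the equation is that of Step 1. A probability solution of the forward equations of a nonexplosive chain is its law, so (3) holds.

In particular, given $F(\tau)$ and $D(\tau)$, the variable $J^*(\tau)$ is Binomial$(D(\tau),1/k)$. Let the reference process route free arrivals uniformly. Its increment adds $F(\tau)$ and removes $D(\tau)$ jobs, all at independent uniform servers. The law $\nu_*$ of this increment does not depend on $i$.

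**Step 4: comparison.** By (3), the expected number of relabelings is

$$\eta=\int_0^\tau\sum_{d\ge1,\ f+d+1>u}h_s(f,d)\,ds.$$

On paths without a relabeling, the likelihood ratio of $(F,D,J)$ with respect to $(F,D,J^*)$ is $\exp\int_0^\tau(D-J)\kappa\,ds$. Since $q\le1/2$, the relative entropy of the two path laws is at most

$$\int_0^\tau\sum_{f,d}p_s(f+d)\,d\,\kappa_s(f,d)\,ds\le2\eta.$$

With $d\ge2$ tokens, of which $j$ are slow, a slow one is spent with probability

$$(1-\sigma)\frac jd+\sigma\frac{j(j-1)}{d(d-1)},$$

which is nondecreasing in $j$. The same monotonicity holds for $d=1$. We can therefore couple the processes so that $J^*-J$ is nonnegative and increases only at relabelings. At time $\tau$ this gives

$$0\le\mathbb ED/k-\mathbb EJ\le\eta.$$

Choose $\bar q=\mathbb EJ/\mathbb ED\le1/k$. By (1), $\mathbb EF=\mathbb ED$. Hence both the slow queue and the total have mean increment zero, and by symmetry the rule is balanced. Bounding relative entropy by chi-square divergence, the destinations of the free arrivals contribute at most

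$$\mathbb EF\cdot\frac{(q_*-\bar q)^2}{q_*(1-q_*)}\le2\,\mathbb EF\,(q_*-\bar q)\le2\eta.$$

In both processes, the surviving healthy labels are conditionally independent and uniform on the healthy servers. Data processing gives $\mathrm{KL}(\nu_i\|\nu_*)\le4\eta$.

**Step 5: the size of $\eta$.** For $s\le\tau$ and $y=\operatorname{arsinh}(n/(2\tau))$, Chernoff's bound gives

$$p_s(n)\le v_s(n)\le e^{-ny+2\tau(\cosh y-1)}\le e^{-ny/2}.$$

If $n\ge u/2$, then concavity of $\operatorname{arsinh}$ gives

$$y\ge\operatorname{arsinh}\big(1/(80\sqrt\delta)\big)\ge\log(1/\delta)/160,$$

so $p_s(n)\le\delta^{n/320}$.

In the sum defining $\eta$, each $n=f+d$ occurs $n$ times. Since $u\ge4$, it satisfies $n-1\ge u/2$ and $\tau\le20n$. Therefore

$$\eta\le\Delta\sum_{n>u-1}(n^2+n\tau)\,\delta^{(n-1)/320}\le21\Delta\,\delta^{u/1280}\sum_{n\ge1}n^2\,2^{-(n-1)/640}\le\frac Ck\,\delta^{cu}.\qquad\square$$

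### A.2. Proof of Lemma 2

Work under $H_i$ with $i\le k$, and call servers $1,\dots,k$ the *group*. Note that $\lambda=M+1-\varepsilon$. Asymptotics refer to an auxiliary integer $w\to\infty$, with everything else fixed.

*Preliminaries.* Given $U\in\mathbb Z_+^K$ with $U_K=0$, *shifted JSQ* sends each job to a server that minimizes $V=Q-U$. Let $v=\min_jV_j$. The generator $\mathcal A$ satisfies

$$\mathcal A|V|^2\le2\Big(\lambda v-\sum_j\mu_jV_j\Big)+2K.$$

Idle servers may be included in the sum because they have $V_j\le0$. If $v\ge0$, the bracket is at most $-(\varepsilon/K)\sum_j\mu_jV_j$. If $v<0$, it equals

$$(1-\varepsilon)v-\sum_{j\le k}\mu_j(V_j-v)-V_K.$$

Thus $\mathcal A|V|^2\le-a|V|+2K$, with $a>0$ independent of $U$.

By concavity, $(1+|V|^2)^{1/2}$ has uniformly negative drift outside a ball. Jumps have unit size and bounded rate, so the same holds for the sampled chain outside a larger ball. From that ball, $V=0$ is reached in one interval with probability bounded below: departures clear the positive coordinates, and arrivals then fill the negative ones. Foster's criterion gives, uniformly in $U$,

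$$\mathbb E[\text{number of intervals until a snapshot with }Q=U]=O(1+|Q(0)-U|).\tag{4}$$

**The policy.** It runs in cycles, each starting at a snapshot with an empty system.

1. *Fill.* Draw $U_1,\dots,U_k$ independently and uniformly from $\{w+1,\dots,2w\}$. Use shifted JSQ until a snapshot with $Q=U$.
2. *Learn.* For $\lceil\sqrt w\rceil$ intervals, send each job to a uniform group server with probability $M/\lambda$, and otherwise to server $K$. Let $\hat\imath$ be a group server with the fewest completions in this phase.
3. *Erase.* For $n_w=\lceil w^{3/2}\rceil$ intervals, split the arrivals in the same proportions. Within the group, use the block rule for $\hat\imath$.
4. *Drain.* Use JSQ until a snapshot with an empty system.

This policy does not depend on $i$.

**Almost all time is spent erasing.** Couple phases 2 and 3 with a saturated group that uses the block rule for $i$. Its displacement $Y$ is independent of $U$ and of the path of server $K$.

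Because the rule is balanced, Kolmogorov's inequality bounds $Y$ at all snapshots by $O_P(w^{3/4})$. The largest number of events in one interval is $O_P(\log w)$. Also, the slow server has the fewest rings in phase 2 with probability tending to one. So, with probability $1-o(1)$, we have $\hat\imath=i$, no group server idles, and the group's queue lengths equal $U+Y$ throughout both phases.

By Cauchy–Schwarz, the expected number of wasted rings in the group during these phases is $o(n_w)$. Server $K$ is a stable $M/M/1$ queue started empty. The expected total backlog after phase 3 is therefore $o(n_w)$. By (4), phases 1, 2 and 4 together last $o(n_w)$ intervals in expectation.

The cycles are independent and identically distributed with finite mean length, so the process has a stationary version (Asmussen, 2003, Chapter VI). In that version, $[0,NL]$ lies inside phase 3 with probability $1-o(1)$. Since phase 3 has fixed length, on this event the window is distributed as a uniformly placed window in phase 3 of an ordinary cycle.

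**The data.** Up to $o(1)$ in total variation, the data consist of the group's first snapshot $U+Y$, then $N$ independent increments with law $\nu_i$, and the snapshots of server $K$. For a fixed vector $y$, the laws of $U+y$ and $U$ differ by at most $|y|_1/w$. Since $Y=o_P(w)$, we may replace $U+Y$ by an independent copy of $U$ at a further cost of $o(1)$.

The data are thus within $o(1)$ of a sample from $\nu_i^{\otimes N}$, together with independent variables whose law does not depend on $i$.

**Change of measure.** Fix any rule, and run it with $\nu_*$ in place of $\nu_i$. Some $i\le k$ is then output with probability at most $1/k$. If the rule succeeds under this $H_i$ with probability at least $3/4$, data processing gives

$$NI\ge \mathrm{KL}\big(\mathrm{Ber}(3/4-o(1))\,\big\|\,\mathrm{Ber}(1/k)\big),$$

where the $o(1)$ does not depend on the rule.

The limit of the right side exceeds $(\log k)/6$. Indeed, it exceeds $0.13$ for $k=2$, and it is at least $\frac34\log k-0.57$ for $k\ge3$. For large $w$ this contradicts $NI<(\log k)/6$. $\square$

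### A.3. Proof of Theorem 1

Take $k=K-1$, so that $\log k\ge c\log K$ and $M\ge K/2$.

For (a), use the block rule that sends each job to server $j$ with probability $\mu_j/M$. It is balanced, and coordinate $j$ of its increment is a difference of two independent Poisson$(\mu_jL)$ variables. Let $\nu_*$ be the corresponding law with all rates equal to 1. Then

$$\mathrm{KL}(\nu_i\|\nu_*)\le2L(\alpha\log\alpha-\alpha+1)\le2L\delta^2.$$

For (b), note that $u\ge m/40\ge4$, so Lemma 1 gives $I\le(C/K)\delta^{cm}$.

In both cases Lemma 2 completes the proof. $\square$

### A.4. Proof of Theorem 2

We first isolate the interchange argument.

**Lemma 3.** *Let $Y,Y'$ be independent stationary $M/M/1$ queues with arrival rate $r<1$ and service rate 1, run for times $s,t\ge T$. Record $Y(0),Y'(0),Y(s),Y'(t)$ and the combined number of wasted rings. Exchanging $s$ and $t$ changes the law of this record by at most $8re^{-(1-\sqrt r)^2T}$ in total variation.*

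*Proof.* Let $\pi$ be the probability that the two paths do not meet during $[0,T]$. They cannot cross without meeting, so on this event one of them stays positive. The process $e^{(1-\sqrt r)^2x}r^{-Y(x)/2}$, stopped when $Y$ hits 0, is a nonnegative martingale. Hence

$$\pi\le2\sqrt r\;\mathbb E\big[r^{-Y(0)/2};Y(0)\ge1\big]\,e^{-(1-\sqrt r)^2T}\le4re^{-(1-\sqrt r)^2T}.$$

If the paths meet during $[0,T]$, exchange their parts before the first meeting, together with the wasted rings in those parts. This preserves the joint law, by exchangeability and the strong Markov property. It swaps the initial values and leaves the rest of the record unchanged. So swapping the initial values changes the law of the record by at most $\pi$.

Next align the last $T$ time units of the two paths, and exchange their parts after the first meeting there. This shows that swapping the final values also changes the law by at most $\pi$. Performing both swaps is the same as exchanging $s$ and $t$. $\square$

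**The policy.** Consider $H_1$ and $H_2$. Put $k=K-1$ and $M=k-\delta$, and call servers $3,\dots,k$ *buffers*. Fix a small $\gamma>0$ and let

$$r=\frac{1+\alpha}{M-(k-2)\gamma}<1.$$

Take thresholds $U_1=U_2=w$ and $U_3,\dots,U_k\in\{w+1,\dots,2w\}$. Split the arrivals at random into the following streams.

- Stream $j\in\{1,2\}$ has rate $\mu_j/r$. Its jobs join server $j$ if $Q_j<w$, and otherwise *spill* to a uniformly chosen buffer.
- Stream $j\in\{3,\dots,k\}$ has rate $2\gamma$. Its jobs join server $j$ if $Q_j<U_j$, and otherwise join server $K$.
- The last stream has rate $1-\varepsilon-(k-2)\gamma$ and goes to server $K$.

This policy is memoryless. We restrict it to the closed set $\{Q_1,Q_2\le w\}$. Write $B_j=w-Q_j$ for $j=1,2$, and $V_j=Q_j-U_j$ for the buffers.

**Stability.** Put $\phi(b)=-b+r^{w+1-b}/(1-r)$. Checking the cases $B_j=0$, $0<B_j<w$ and $B_j=w$ gives

$$\frac{\mu_j}r\mathbf 1\{B_j=0\}+\mathcal A\phi(B_j)=\frac{\mu_j}r-\mu_j+\mu_jr^w\mathbf 1\{B_j=0\}.$$

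The first term is the spill rate of stream $j$. For a buffer $j$, let $W_j=V_j+(\phi(B_1)+\phi(B_2))/(k-2)$. Then

$$\mathcal AW_j=-\gamma+2\gamma\mathbf 1\{V_j<0\}+\mathbf 1\{Q_j=0\}+O(r^w).$$

The jumps of $W_j$ are bounded, and $|W_j-V_j|=O(1+B_1+B_2)$. So, for large $w$,

$$\mathcal AW_j^2\le-\gamma|V_j|+O(1+B_1+B_2).$$

The drifts of $B_1^2$, $B_2^2$ and $Q_K^2$ are each at most a constant minus a positive multiple of the corresponding variable. For $Q_K$ this uses $1-\varepsilon+(k-2)\gamma<1$.

A positive combination of all these squares therefore has drift at most $O(1)-a|(B,V,Q_K)|$, with $a>0$, uniformly in large $w$ and in $U$. The chains are positive recurrent and their stationary laws are tight.

**Reduction to the first two queues.** As $w\to\infty$, the transition rates of $(B,V,Q_K)$ agree on any finite set with those of an irreducible limit chain, in which servers $1,\dots,k$ never idle. Every limit point of the stationary laws satisfies the balance equations of that chain. Hence the stationary laws, and the path laws on $[0,NL]$, converge in total variation, uniformly in $U$.

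Now draw $U_3,\dots,U_k$ independently and uniformly. A rule with reliability $3/4$ also succeeds with probability $3/4$ on average over this draw. As in Appendix A.2, the buffers' first snapshot $U+V(0)$ becomes uniform and independent of the remaining data as $w\to\infty$.

Then let $\gamma\to0$. By monotone coupling, $Q_K$ lies between stationary $M/M/1$ queues with arrival rates $1-\varepsilon\mp(k-2)\gamma$. With probability tending to one, it agrees on $[0,NL]$ with the lower one, which is fed by the last stream alone, and streams $3,\dots,k$ bring no job during $[0,NL]$.

Up to a vanishing error, the data can thus be generated from the snapshots of $(B_1,B_2)$ and the number of spills in each interval. The randomization that does so is the same under $H_1$ and $H_2$.

**Conclusion.** In the limit chain, $B_j$ is the queue of Lemma 3 run at speed $\mu_j/r$, and its wasted rings are the spills. Passing from $H_1$ to $H_2$ exchanges the two speeds and preserves the stationary law. Apply Lemma 3 with $T=\alpha L/r$, changing the transition kernel one interval at a time. The two laws of the $N$ intervals are within

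$$8Nr\,e^{-(1-\sqrt r)^2\alpha L/r}$$

in total variation.

As $\gamma\to0$, $r$ tends to $(1+\alpha)/M\le\min\{2/3,\,4/K\}$. Since $(1-\sqrt{2/3})^2>1/30$, the limiting bound is at most $(32N/K)e^{-\alpha KL/120}$. Success with probability $3/4$ under both hypotheses requires a distance of at least $1/2$. $\square$

### A.5. Proof of Theorem 3

*Preliminaries.* We use the multiplicative Chernoff bound in the following form. Take $n$ adapted variables in $[0,1]$ whose conditional means are all at least $p$, or all at most $(1-\delta/2)p$. Their average falls on the wrong side of the threshold $(1-\delta/4)p$ with probability at most $e^{-\delta^2np/32}$. With

$$n=\Big\lceil\frac{32\log(16K)}{\delta^2p}\Big\rceil,\tag{5}$$

the chance that this happens for any of the $K$ servers is at most $1/16$.

We also need to know that queues are seldom short. In an admissible system the total backlog is stationary and has integrable increments, so their mean is zero. Under $H_i$, $i\ge1$, the expected number of wasted rings per interval is therefore $\varepsilon L$. A ring is certainly wasted if a queue starts with at most $b$ jobs, its clock rings more than $b$ times, and no job arrives. Thus

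$$\mathbb P\Big(\min_jQ_j(0)\le b\Big)\le\frac{\varepsilon Le^{\lambda L}}{\mathbb P(\mathrm{Poisson}(\alpha L)>b)}.\tag{6}$$

For a given interval, let $A$ be the number of arrivals and $S_j$ the number of rings at server $j$. Put $S=\sum_jS_j$ and $\mu_\Sigma=\sum_j\mu_j$.

**Part (a).** Put $p=Le^{-(\lambda+K)L}$, choose $n$ by (5), and take $N=2n$. Call an interval *usable* if no queue is empty at its start. If fewer than $n$ intervals are usable, output 0. Otherwise compare the averages of $Z_j$ over the first $n$ usable intervals with $(1-\delta/4)p$.

Condition on the past at the start of a usable interval. The event $\{A=0,X=-e_j\}$ has probability $e^{-(\lambda+\mu_\Sigma)L}\mu_jL$ if $Q_j\ge2$, and $e^{-(\lambda+\mu_\Sigma)L}(e^{\mu_jL}-1)$ if $Q_j=1$. For a healthy server, the conditional mean of $Z_j$ is therefore at least $p$. For the slow server, this event contributes at most $\alpha e^{\delta L}p$, because $e^{\alpha L}-1\le\alpha(e^L-1)$.

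The event $\{A\ge1,X=-e_j\}$ requires $S_j\ge1$ and $S\ge2$. For the slow server, under any policy, its probability is at most

$$\lambda L\,\mathbb E[S_j(S-1)]\le\alpha K^2L^3.$$

Since $KL\le\sqrt\delta/4$, the slow server's conditional mean is at most

$$\alpha p\,\big(e^{\delta L}+K^2L^2e^{2KL}\big)\le(1-\delta)(1+\delta/2)p\le(1-\delta/2)p.$$

The threshold comparison thus causes an error with probability at most $1/16$. Under $H_0$ there is no other source of error. Under $H_i$, inequality (6) with $b=0$ shows that each interval is unusable with probability at most $3\varepsilon$. By Markov's inequality, too few intervals are usable with probability at most $6\varepsilon\le0.12$.

The total error probability is below $1/4$. Finally, $p\ge L/2$ gives $N\le C\log K/(\delta^2L)$.

**Part (b).** Let $\ell=\lceil2m\rceil$. Then $L\le\ell\le6m$ and $K^2L^2/\ell\le\delta\ell/4$. In an interval with no wasted ring, under any policy, $Z_j^\ell$ lies between the indicators of

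$$E_j^-=\{A=0,\ S_j=2\ell,\ S-S_j=\ell\}$$

and

$$E_j^+=\{A=S-3\ell,\ S_j\ge2\ell,\ S-S_j\ge\ell\}.$$

These events depend only on the Poisson processes, so they are independent across intervals. The first has probability

$$\beta(\mu_j,\mu_\Sigma)=e^{-(\lambda+\mu_\Sigma)L}\,\frac{(\mu_jL)^{2\ell}}{(2\ell)!}\,\frac{((\mu_\Sigma-\mu_j)L)^\ell}{\ell!}.$$

Summing over the excess numbers of rings $a=S_j-2\ell$ and $a'=S-S_j-\ell$ gives

$$\frac{\mathbb P(E_j^+)}{\beta(\mu_j,\mu_\Sigma)}\le\sum_{a,a'\ge0}\frac{(\lambda L)^{a+a'}}{a!\,a'!}\Big(\frac{\mu_jL}\ell\Big)^a\Big(\frac{(\mu_\Sigma-\mu_j)L}\ell\Big)^{a'}=e^{\lambda\mu_\Sigma L^2/\ell}\le e^{\delta\ell/4}.$$

Put $p=\min\{\beta(1,K),\beta(1,K-\delta)\}$. Every healthy server has $\mathbb P(E_j^-)\ge p$. For the slow server,

$$\frac{\beta(\alpha,K-\delta)}{\beta(1,K-\delta)}=\alpha^{2\ell}\Big(\frac{K-1}{K-1-\delta}\Big)^\ell\le e^{-\delta\ell},\qquad
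\frac{\beta(\alpha,K-\delta)}{\beta(1,K)}=\alpha^{2\ell}e^{\delta L}\le e^{-\delta\ell}.$$

Hence it has $\mathbb P(E_j^+)\le e^{-3\delta\ell/4}p\le(1-\delta/2)p$.

Take $N=n$ from (5). Since

$$p\ge e^{-2KL}\Big(\frac L{2\ell}\Big)^{3\ell}\ge e^{-2m}\Big(\frac{\sqrt\delta}{12K}\Big)^{18m},$$

we have $N\le\bar N:=(K/\delta)^{Cm}$.

Choose $b$ with $\bar N\,\mathbb P(\mathrm{Poisson}(KL)>b)\le1/16$. Output 0 if some interval starts with a queue of length at most $b$. Otherwise compare the averages of $Z_j^\ell$ with $(1-\delta/4)p$.

The probability that the comparison is made and some ring is wasted is at most $1/16$. The Chernoff bound, applied to $E_j^-$ for healthy servers and to $E_j^+$ for the slow one, adds at most $1/16$. Under $H_i$, inequality (6) bounds the probability of a short queue at some snapshot by $1/8$ once $\varepsilon$ is small enough. $\square$

### A.6. Proof of Theorem 4

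For the upper bound in (a), apply Theorem 3(a) with $m=1/4$.

For the lower bound, choose an absolute constant $m_1\ge160$ such that the exponent $cm_1$ in Theorem 1(b) is at least $5/2$. If $m\ge m_1$, that theorem gives the claim. If $m<m_1$, Theorem 1(a) gives

$$N^*\ge\frac{c\log K}{\delta^2L}=\frac{cK\log K}{m\,\delta^{5/2}}\ge\frac{c}{m_1}\cdot\frac{K\log K}{\delta^{5/2}}.$$

Part (b) follows by taking logarithms in Theorems 1(b) and 3(b). $\square$
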